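\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Destructive nodes in large networks:\\ all nonconstant Laplacian eigenvectors can be sparse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of nodes is destructive if it is the support of a Laplacian eigenvector orthogonal to the all-one vector. A leader-follower system on a connected graph is controllable exactly when its leaders meet every such set. By the classification of Ji, Chen and Yu, two, three or four nodes with the same outside neighbors are destructive whatever the topology among them. This paper asks how much of that property survives for $n$ nodes. Every graph on $n\ge2$ nodes has a destructive set of more than $\sqrt n$ nodes. For infinitely many $n$, a connected simple graph is constructed in which \emph{every} nonconstant Laplacian eigenvector has only $O(\sqrt n\log^9 n)$ nonzero entries, so the exponent $1/2$ is optimal. The same design gives infinitely many connected regular graphs in which all nonconstant eigenvectors, of the Laplacian or of the adjacency matrix, have $O((n\log n)^{4/5})$ nonzero entries.
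\end{abstract}

\section{Introduction}

A leader can influence a mode of a network only if it takes part in that mode. Which groups of agents can carry a mode by themselves is therefore a basic question about communication topologies. Small groups have been described in detail. The subject here is the largest group.

The leader-follower controllability problem goes back to \cite{Tanner}, and its connection with the zero entries of Laplacian eigenvectors is given in \cite{JiWang}. On this basis, Ji, Chen and Yu \cite{JCY} introduced double, triple and quadruple controllability destructive nodes, which are supports of eigenvectors. Their analysis of five-node graphs was carried to six nodes in \cite{JiLin}. Eigenvectors with at most three nonzero entries were also characterized in \cite{Teke}. Supports of arbitrary size were named perfect critical sets in \cite{Dai} and used there to locate leaders.

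The lists in \cite{JCY} share a striking feature. Suppose that every node outside a set $S$ is adjacent to all of $S$ or to none of it. Then both graphs on two nodes, all four graphs on three nodes, and all eleven graphs on four nodes make the whole of $S$ destructive \cite[Lemmas 1, 2 and 4]{JCY}. A larger $S$ is known to contain some destructive set \cite[Proposition 3]{Dai}. Must $S$ itself be destructive, or at least contain a large destructive set? Equivalently, must every graph have a Laplacian eigenvector, orthogonal to the all-one vector, with few zero entries? Eigenvectors without zeros are available for bipartite graphs, and for vertex-transitive and distance-regular graphs \cite{Akbari}. An individual eigenvector can be very sparse: the Fiedler vectors constructed in \cite{Begue} have six nonzero entries. We know of no earlier graphs in which all nonconstant eigenvectors have $o(n)$ nonzero entries.

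Such graphs are constructed below. The size of destructive set that can be guaranteed in all simple graphs with at least $n$ nodes is shown to be $\sqrt n$, up to a power of $\log n$. The lower bound is a short count, and the work lies in the construction. The Laplacian must have off-diagonal entries $0$ and $-1$. Moreover, a sparse eigenbasis is not enough, since sparse vectors with a common eigenvalue can add up to a dense eigenvector. Some ingredients have precedents. Orthogonal matrices with a full column were studied in \cite{Cheon}, with respect to their total number of nonzero entries. Rank-one blocks formed from mutually orthogonal vectors are a familiar device for building Hadamard and weighing matrices \cite{Kharaghani}. Householder reflections and the decomposition of abelian lifts by characters are standard.

\section{Preliminaries}

All graphs are undirected and simple, with at least two nodes. The Laplacian $\LL$ of a graph $\G$ is its degree matrix minus its adjacency matrix, and $\one$ denotes an all-one vector. When a nonempty proper subset of the nodes act as leaders, the followers obey
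\begin{equation}\label{sys}
\dot x=-\mathcal Fx-\mathcal Rz,
\end{equation}
where $z$ collects the states of the leaders, and $\mathcal F$, $\mathcal R$ are the follower-follower and follower-leader blocks of $\LL$.

\begin{proposition}[\cite{JiWang}; see also {\cite[Proposition 1]{JCY}}]
System (\ref{sys}) is controllable if and only if no eigenvector of $\LL$ vanishes at all the leaders.
\end{proposition}

\begin{definition}
A destructive set of $\G$ is the support of an eigenvector of $\LL$ orthogonal to $\one$. The largest size of a destructive set is denoted by $\sigma(\G)$. A module is a set $S$ of at least two nodes such that each node outside $S$ is adjacent to all of $S$ or to none of it.
\end{definition}

In a connected graph, every nonconstant eigenvector is orthogonal to $\one$. So (\ref{sys}) is then controllable if and only if each destructive set contains a leader.

\begin{lemma}\label{module}
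Let $S$ be a module of $\G$ inducing the subgraph $\HH$. The destructive sets of $\G$ contained in $S$ are exactly the destructive sets of $\HH$.
\end{lemma}
\begin{proof}
Let $\mu$ be the number of outside nodes adjacent to $S$. If $y$ is supported in $S$ and $\one^Ty=0$, then $\LL y$ vanishes outside $S$ and equals $(\LL_{\HH}+\mu I)y$ on $S$.
\end{proof}

The question of the introduction thus becomes: \emph{how small can $\sigma(\G)$ be for a graph with $n$ nodes?} The next two lemmas serve to keep eigenvalues apart. For a root of unity $\xi$ and a finite set $T$ of positive integers, put
\[
\theta(T,\xi)=\sum_{t\in T}(\xi^t+\xi^{-t})\in\R .
\]

\begin{lemma}\label{cos}
If $\xi$ has degree greater than $2s$ over $\mathbb Q$, the numbers $\theta(T,\xi)$ with $T\subseteq\{1,\dots,s\}$ are distinct.
\end{lemma}
\begin{proof}
The difference of two of them, multiplied by $\xi^s$, is the value at $\xi$ of a nonzero integer polynomial of degree at most $2s$.
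\end{proof}

Recall that a primitive $p$th root of unity has degree $p-1$ if $p$ is prime, and that each root of $\xi^g=-1$ has degree $g$ if $g$ is a power of two.

\begin{lemma}\label{sep}
Let a complex inner product space of dimension at most $n$ be an orthogonal sum of nonzero subspaces $W$, called pieces, and let $\mathcal T$ be a finite set with $|\mathcal T|>2n^4$. Suppose each piece $W$ carries one or two labels, an orthogonal projection $P_{W,Z}$ on $W$ for each of its labels $Z$, a self-adjoint operator $K_W$, and an injective function $\theta_W:\mathcal T\to\R$. A choice of $T_Z\in\mathcal T$ for every label defines
\[
A=\bigoplus_W\Big(K_W+\sum_{Z\text{ a label of }W}\theta_W(T_Z)P_{W,Z}\Big).
\]
Call $Z$ active at $\lambda$ if some piece $W$ carrying $Z$ contains a vector $v$ with $Av=\lambda v$ and $P_{W,Z}v\ne0$. Then there is a choice such that, for every $\lambda$, all labels active at $\lambda$ are carried by a single piece.
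\end{lemma}
\begin{proof}
Choose the $T_Z$ independently and uniformly. Fix pieces $W,W'$ and a label $Z$ carried by $W$ but not by $W'$, and condition on all choices except $T_Z$. The at most $n$ eigenvalues of $A$ on $W'$ are now fixed. On $W$, the operator has the form $K+\theta P$, where $K$ is fixed, $P=P_{W,Z}$ and $\theta=\theta_W(T_Z)$.

If $(K+\theta P)v=\lambda v$ and $(K+\theta'P)v'=\lambda v'$, self-adjointness gives $(\theta-\theta')\langle Pv,Pv'\rangle=0$. Hence, for a given $\lambda$, at most $n$ values of $\theta$ admit such a $v$ with $Pv\neq0$. The probability that $W$ makes $Z$ active at an eigenvalue of $A$ on $W'$ is therefore at most $n^2/|\mathcal T|$. There are at most $2n^2$ triples $(W,W',Z)$, so some choice avoids all these events. For that choice, any piece on which $A$ has the eigenvalue $\lambda$ carries every label active at $\lambda$.
\end{proof}

\section{The largest set of destructive nodes}

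\subsection{A lower bound}

\begin{example}\label{easy}
Let $\G$ have $n$ nodes. If $\G$ or its complement is disconnected, take a nonzero vector with sum zero which is constant on one component and constant on the remaining nodes. It is an eigenvector, so $\sigma(\G)=n$. If $\G$ is connected and bipartite, changing signs on one side turns $\LL$ into an irreducible nonnegative matrix, and its Perron vector again gives $\sigma(\G)=n$. Every graph on two, three or four nodes is of one of these kinds. This explains why all topologies appear in \cite{JCY}.
\end{example}

\begin{theorem}\label{lower}
Let $\G$ have $n$ nodes, and let $\LL$ have $e$ distinct eigenvalues on $\one^\perp$. Then $e\,\sigma(\G)(\sigma(\G)-1)\ge n(n-1)$. In particular, $\sigma(\G)>\sqrt n$.
\end{theorem}
\begin{proof}
The projections onto the $e$ eigenspaces in $\one^\perp$ add up to $I-\frac1n\one\one^T$, whose off-diagonal entries are nonzero. So for any two nodes, one of these eigenspaces vanishes identically at neither of them. A generic vector of an eigenspace is nonzero wherever some vector of that eigenspace is. Thus $e$ destructive sets cover all ordered pairs of distinct nodes. Finally, $e\le n-1$.
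\end{proof}

\subsection{An integer matrix with sparse eigenvectors}

Let $Q$ be a set of $q\ge2$ \emph{indices}, one of which is called $0$. Elements of $Q^2$ are \emph{positions}. Positions $(i,j)$ and $(i',j')$ \emph{touch} if $\{i,j\}\cap\{i',j'\}\neq\emptyset$. Given a finite set of \emph{types}, a \emph{cell} is a pair $c=(x,\tau)$ of a position and a type. Each cell will later be replaced by a group of nodes.

\begin{definition}\label{adm}
A symmetric matrix $M$ indexed by the cells is $m$-admissible if $M\one=0$ and $M=D+N$ for integer matrices $D,N$ such that
\begin{itemize}
\item $D$ is diagonal, and $D_{cc}$ depends only on the type of $c$;
\item $|N_{cc'}|\le m$ for all $c,c'$, every $N_{cc}$ is even, and $N_{cc'}=0$ unless the positions of $c$ and $c'$ touch.
\end{itemize}
\end{definition}

No bound is placed on $D$, which will be supplied by the node degrees. The point of the next lemma is that all large entries can be confined to $D$.

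\begin{lemma}\label{matrix}
Let $g\ge4$ be a power of two with $2^{g/2-1}>2(8gq^2)^4$. There is a $16g$-admissible matrix $M$, with $8g$ types and with $D_{cc}\in\{0,\pm8gq\}$, such that every eigenvector of $M$ orthogonal to $\one$ is supported on at most $6q$ positions.
\end{lemma}

\begin{proof}
Let $e_{ijt}$, for $i,j\in Q$ and $1\le t\le4$, be the standard basis of $\R^{4q^2}$, and put $E=\R^{4q^2}\otimes\R^g$. The matrix $M$ will act on $E\oplus E$, which has $8g$ coordinates at each position $(i,j)$.

\emph{Step 1. A product of reflections.} Fix $\eta\in\{0,1\}^g$ with $g/2$ ones, write $o_{ij}=e_{ij1}-e_{ij2}$, and define
\[
\rho_i=\sum_{j,t}e_{ijt}\otimes\one,\qquad
w_i=\sum_j(o_{ij}-o_{ji})\otimes\one,\qquad
\zeta=2(e_{003}-e_{004})\otimes\eta .
\]
Vectors of different kinds are orthogonal, $\sum_i\rho_i=\one$ and $\sum_iw_i=0$. Moreover,
\[
\|\rho_i\|^2=4gq,\qquad \|w_i\|^2=4g(q-1),\qquad w_i^Tw_k=-4g\ \ (i\ne k),\qquad \|\zeta\|^2=4g .
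\]
So the $2q$ vectors $\rho_i$ and $w_i+\zeta$ are pairwise orthogonal, each of squared length $4gq$. With $z_i=w_i+\zeta-\rho_i$, the matrix
\begin{equation}\label{psi}
\Psi=I-\frac1{4gq}\sum_i z_iz_i^T
\end{equation}
is symmetric and orthogonal, and it exchanges $\rho_i$ with $w_i+\zeta$. Hence it exchanges $\one$ with $q\zeta$.

\emph{Step 2. A block diagonal matrix.} Put $\beta_i=\sum_je_{ij4}$ and define
\[
B_0e_{ijt}=\begin{cases}
qe_{ijt}-\beta_i,& t\in\{1,2\},\\
e_{ijt}-e_{i04},& t\in\{3,4\},\ (j,t)\ne(0,4),\\
\beta_i,&(j,t)=(0,4).
\end{cases}
\]
The range of $B_0$ contains $\beta_i-\sum_{j\ne0}(e_{ij4}-e_{i04})=qe_{i04}$, and hence every $e_{ijt}$. So $B_0$ is invertible. Also $B_0o_{ij}=B_0^To_{ij}=qo_{ij}$. For $B=B_0\otimes I_g$ and $\varepsilon_i=e_{i04}\otimes\one$, this and the column sums of $B_0$ give
\begin{equation}\label{BT}
B^Tw_i=qw_i,\qquad B^T\rho_i=q\varepsilon_i .
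\end{equation}
Let $O_{ij}=\R o_{ij}$, and let $P_i$ be the orthogonal complement of $\bigoplus_jO_{ij}$ in $\operatorname{span}\{e_{ijt}:j,t\}$. These subspaces decompose $\R^{4q^2}$ orthogonally, and each is invariant under $B_0$ and $B_0^T$. Note that $\zeta\in P_0\otimes\R^g$.

Let $\Gamma$ be the cyclic shift of order $g$ with one sign changed, so that $\Gamma^g=-I$. For $T\subseteq\{1,\dots,g/2-1\}$, the matrix $\Theta(T)=\sum_{t\in T}(\Gamma^t+\Gamma^{-t})$ is symmetric, with entries $0,\pm1$ and zero diagonal. To each subspace $Y$ among the $O_{ij}$ and $P_i$, assign such a set $T_Y$, with $T_{P_0}=\emptyset$. Let $X$ act on $Y\otimes\R^g$ as $2I\otimes\Theta(T_Y)$. Then $X$ is block diagonal over the positions. With $o=(1,-1,0,0)^T$, its block at $(i,j)$ is
\[
oo^T\otimes\Theta(T_{O_{ij}})+(2I_4-oo^T)\otimes\Theta(T_{P_i}).
\]
So $X$ has zero diagonal and integer entries of modulus at most $2$. Put $\Pi=I-\zeta\zeta^T/(4g)$ and
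\[
K=\begin{bmatrix}0&4g\,\Pi B\\ 4g\,B^T\Pi&X\end{bmatrix}.
\]
This symmetric matrix preserves each $(Y\otimes\R^g)\oplus(Y\otimes\R^g)$, and $K(\zeta,0)=0$.

For $Y\ne P_0$, pass to complex scalars and split this space into the pieces $(Y\otimes y_\xi)\oplus(Y\otimes y_\xi)$, where $\Gamma y_\xi=\xi y_\xi$ and $\xi^g=-1$. Give these pieces the single label $Y$. On each, $K$ is a fixed operator plus $2\theta(T_Y,\xi)$ times the projection onto the second summand. An eigenvector $(v',v)$ in such a piece has $v\ne0$, for otherwise $B^Tv'=0$ and $v'=0$. By Lemmas \ref{cos} and \ref{sep}, the sets $T_Y$ can be chosen so that every eigenvector $(v',v)$ of $K$ satisfies
\begin{equation}\label{oneY}
v',v\in(P_0+Y)\otimes\R^g\quad\text{for a single }Y .
\end{equation}

\emph{Step 3. The matrix $M$ and its eigenvectors.} Put $\Lambda(v',v)=(\Psi v'+v,\Psi v'-v)$ and $U=4g\,\Psi\Pi B$, and define
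\begin{equation}\label{M}
M=\Lambda K\Lambda^T=\begin{bmatrix}U+U^T+X&U^T-U-X\\ U-U^T-X&-U-U^T+X\end{bmatrix}.
\end{equation}
Since $\Lambda^T\Lambda=2I$ and $\Lambda(q\zeta,0)=\one$, one has $M\one=0$. An eigenvector of $M$ orthogonal to $\one$ has the form $\Lambda(v',v)$, where $(v',v)$ is an eigenvector of $K$ and $v'\perp\zeta$.

Take $Y$ as in (\ref{oneY}), and let $J$ consist of $0$ and the one or two subscripts of $Y$. For $k\notin J$, the vector $v'$ is orthogonal to $w_k$, $\rho_k$ and $\zeta$, hence to $z_k$. By (\ref{psi}), $\Psi v'$ is a combination of $v'$ and the $z_k$ with $k\in J$. Therefore $\Lambda(v',v)$ is supported on positions having an index in $J$. There are at most $6q$ of them.

\emph{Step 4. The entries of $M$.} From $\Pi z_k=w_k-\rho_k$, (\ref{BT}) and $\sum_kw_k=0$,
\begin{align*}
U&=4g\,\Pi B-\sum_kz_k(w_k-\varepsilon_k)^T\\
 &=4gB-\zeta\zeta^TB-\sum_k(w_k-\rho_k)(w_k-\varepsilon_k)^T+\zeta\sum_k\varepsilon_k^T .
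\end{align*}
All four terms are integer matrices, and they link only positions that touch. Indeed, the first two link positions with the same first index, the $k$th summand of the third links positions containing $k$, and the fourth links $(0,0)$ with the positions $(k,0)$.

Let $\Delta$ be the diagonal $0/1$ matrix selecting the coordinates with $t\in\{1,2\}$. The entries of $B-q\Delta$ are $0,\pm1$. The entries of the last three terms have modulus at most $8$, $4$ and $2$, respectively. So the entries of $U-4gq\Delta$ have modulus at most $4g+14$. Take $D=\operatorname{diag}(8gq\Delta,-8gq\Delta)$. By (\ref{M}), $N=M-D$ has even diagonal and entries of modulus at most $8g+30\le16g$.
\end{proof}

\subsection{Ports and zones}

To obtain a graph, any two cells will be joined by a bipartite graph of density about $1/2-N_{cc'}/p$, where $p$ is a prime. This creates new eigenvectors, which have sum zero on each cell and must also be sparse. They are controlled by the following structure.

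\begin{definition}\label{wiring}
A wiring of $Q^2$ over $\F_p$ with $h$ ports assigns a port $k(x,x')\in\{1,\dots,h\}$ and a phase $\phi(x,x')\in\F_p$ to each ordered pair of positions, equal or not. It also partitions the set $Q^2\times\{1,\dots,h\}$ of sockets into zones of at most $2q$ sockets, each designated closed or open. With $Z(x,x')$ denoting the zone of the socket $(x,k(x,x'))$, the following are required.
\begin{itemize}
\item[\emph{(W1)}] If $x$ and $x'$ touch, $Z(x,x')$ is closed. Whenever $Z(x,x')$ is closed, $Z(x',x)=Z(x,x')$.
\item[\emph{(W2)}] If $Z=Z(x,x')$ is open, the open zone $Z'=Z(x',x)$ differs from $Z$; it is called a partner of $Z$. For all $(y,k)\in Z$ and $(y',k')\in Z'$, one has $k(y,y')=k$ and $k(y',y)=k'$, and $\phi(y,y')$ is a function $\phi_{ZZ'}(y)$ of $y$ alone.
\item[\emph{(W3)}] If $Z',Z''$ are distinct partners of $Z$, then $\phi_{ZZ'}-\phi_{ZZ''}$ takes each value in $\F_p$ equally often on $Z$.
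\end{itemize}
\end{definition}

\begin{lemma}\label{wirelem}
A wiring over $\F_p$ with $h$ ports exists in each of the following cases:
\begin{itemize}
\item[\emph{i)}] $h\ge q$;
\item[\emph{ii)}] $Q=\F_p^r$ and $h\ge(rp)^4+2$.
\end{itemize}
\end{lemma}
\begin{proof}
Phases not specified below are zero, and each socket not mentioned forms a closed zone by itself.

i) Regard the indices as ports, and put $k((i,j),(i',j'))=i'$. For each unordered pair $\{i,i'\}$, with $i=i'$ allowed, the sockets $((i,j),i')$ and $((i',j),i)$ with $j\in Q$ form a closed zone.

ii) For each index $i$, the sockets $((i,j),1)$ and $((j,i),2)$ with $j\in Q$ form a closed zone. For each unordered pair of touching positions, select a common index $i$. Each of the two positions uses port $1$ towards the other if its first index is $i$, and port $2$ otherwise. All remaining pairs will use open zones, so (W1) holds.

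The \emph{lead} of a nonzero vector in $\F_p^r$ consists of the place and the value of its first nonzero coordinate. If $x=(i,j)$ and $x'=(i',j')$ do not touch, the \emph{shape} of $(x,x')$ is the list of the leads of
\[
i-i',\qquad j-j',\qquad i-j',\qquad j-i' .
\]
There are at most $(rp)^4$ shapes. Give each its own port in $\{3,\dots,h\}$, and let $k(x,x')$ be the port of the shape of $(x,x')$. The shapes of $(x,x')$ and $(x',x)$ determine each other.

Fix a shape, with port $k$ and places $a_1,\dots,a_4$. Write $i^{(a)}$ for the first $a$ coordinates of $i$, and put
\[
\pi(x)=(i^{(a_1)},j^{(a_2)},i^{(a_3)},j^{(a_4)}),\qquad
\pi'(x')=({i'}^{(a_1)},{j'}^{(a_2)},{j'}^{(a_3)},{i'}^{(a_4)}).
\]
A pair has this shape exactly when $\pi(x)-\pi'(x')$ equals a certain fixed vector. These pairs therefore form a union of rectangles $R\times R'$, where $R$ is a nonempty fiber of $\pi$ and $R'$ is one of $\pi'$. Different rectangles have disjoint first sides and disjoint second sides. Consequently the rectangles of the reversed shape are the sets $R'\times R$. Also $R\cap R'=\emptyset$, because every position touches itself.

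Both $\pi$ and $\pi'$ have rank between $a$ and $2a$, where $a=\max(a_1,\dots,a_4)\le r$. Hence
\begin{equation}\label{balance}
|R'|\le q|R| .
\end{equation}
Split the affine space $R$ into parallel affine subspaces of size $\min(q,|R|)$. Each of them, paired with port $k$, is declared an open zone. Do this for every rectangle of every shape.

The partners of a zone $Z$ obtained from $R\times R'$ are the zones obtained from $R'\times R$. By (\ref{balance}) and $|R'|\le q^2$, their number is
\[
\max(1,|R'|/q)\le\min(q,|R|)=|Z| .
\]
There are exactly $|Z|$ affine functions from $Z$ to $\F_p$ vanishing at a fixed point of $Z$. Assign distinct ones to the partners $Z'$, as the functions $\phi_{ZZ'}$. Then (W2) holds. The difference of two such functions is affine and nonconstant, which gives (W3).
\end{proof}

\subsection{A design method for simple graphs}

Let $p\ge11$ be prime and $d\ge2$. Put
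\[
m=\lfloor p/8\rfloor,\qquad b=\frac{p-1}2,\qquad h=\frac{p^d-1}{p-1},
\]
and take a prime $p'$ with $2h<p'<4h$. Let $\ell_1,\dots,\ell_h$ be pairwise nonproportional nonzero linear forms on $\F_p^d$; every nonzero form is a multiple of exactly one of them. Let $\mathcal T$ be the family of $m$-element subsets of $\{1,\dots,2m\}$, so $|\mathcal T|\ge2^m$. Since $4m<p-1<p'-1$, Lemma \ref{cos} applies to $\mathcal T$ for primitive roots of unity of orders $p$ and $p'$.

Suppose an $m$-admissible matrix $M=D+N$ on a cell set $\mathcal C$ is given, together with a wiring over $\F_p$ with $h$ ports. The nodes of the graph are the triples
\[
(c,\gamma,\kappa)\in\mathcal C\times\F_p^d\times\F_{p'},\qquad\text{so that}\quad n=|\mathcal C|\,p^dp' .
\]
A set $T_Z\in\mathcal T$ for each zone and a set $T_c\in\mathcal T$ for each cell are to be chosen later. Consider nodes $(c,\gamma,\kappa)$ and $(c',\gamma',\kappa')$, whose cells have positions $x$ and $x'$.

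\medskip
\emph{Rule 1.} If $c\ne c'$, they are adjacent exactly when
\[
\ell_{k(x,x')}(\gamma)+\phi(x,x')+\ell_{k(x',x)}(\gamma')+\phi(x',x)\in\{1,\dots,b-N_{cc'}\}\subseteq\F_p .
\]

\emph{Rule 2.} If $c=c'$, $\gamma\ne\gamma'$ and $\kappa+\kappa'=k\in\{1,\dots,h\}$, they are adjacent exactly when $\ell_k(\gamma-\gamma')\in\pm T_Z$, where $Z$ is the zone of $(x,k)$.

\emph{Rule 3.} If $c=c'$, $\gamma\ne\gamma'$ and $\kappa+\kappa'=s\notin\{1,\dots,h\}$, they are adjacent exactly when $\ell_{k(x,x)}(\gamma-\gamma')\in S_{c,s}$. Here the sets $S_{c,s}=-S_{c,s}\subseteq\F_p\setminus\{0\}$ are fixed so that
\[
\sum_s|S_{c,s}|=p'(2m-N_{cc}).
\]
Such sets exist because the right side is even and lies between $0$ and $3mp'\le(p'-h)(p-1)$.

\emph{Rule 4.} If $c=c'$ and $\gamma=\gamma'$, they are adjacent exactly when $\kappa-\kappa'\in\pm T_c$.

\medskip
The rules are symmetric in the two nodes and create no loops, so they define a simple graph.

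\begin{lemma}\label{design}
In this graph, the degree of a node in cell $c$ is a constant plus $p^{d-1}p'D_{cc}$. If $2^m>2n^4$, the sets $T_Z$ and $T_c$ can be chosen so that every eigenvector of $\LL$ orthogonal to $\one$ is a sum $y_0+y'$, where
\begin{itemize}
\item $y_0$ is constant on each cell and, as a vector on $\mathcal C$, is zero or an eigenvector of $M$ orthogonal to $\one$;
\item $y'$ is supported on at most $4q+1$ positions.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\nu=p^{d-1}p'$. A node of cell $c$ has $\nu(b-N_{cc'})$ neighbors in each cell $c'\ne c$. Rules 2, 3 and 4 give it $2mhp^{d-1}$, $\nu(2m-N_{cc})$ and $2m$ neighbors, respectively. Since $\sum_{c'}N_{cc'}=-D_{cc}$, the degree is as stated. In particular, it depends only on the type of $c$, and not on the sets $T_Z$ and $T_c$.

Decompose the complex functions on the nodes orthogonally as $E_0\oplus E_1\oplus E_2$. Here $E_0$ consists of the functions constant on each cell, $E_1$ of those independent of $\kappa$ with sum zero on each cell, and $E_2$ of those whose sum over $\kappa$ vanishes for each $(c,\gamma)$. The counts above show that $\LL$ preserves $E_0$. The adjacency matrix of each rule maps functions independent of $\kappa$ to such functions, so $\LL$ preserves $E_0\oplus E_1$. Being symmetric, it preserves all three spaces. The three components of an eigenvector can thus be treated separately.

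\medskip
\noindent\textbf{Case I.} \emph{The space $E_0$.} For $y\in E_0$ orthogonal to $\one$, the relation $M\one=0$ gives
\[
(\LL y)_c=\nu\sum_{c'\ne c}(b-N_{cc'})(y_c-y_{c'})=\nu\big(b|\mathcal C|\,y_c+(My)_c\big).
\]
So $y$ is an eigenvector of $\LL$ if and only if it is an eigenvector of $M$.

\medskip
\noindent\textbf{Case II.} \emph{The space $E_1$.} Let $\omega$ be a primitive $p$th root of unity. Let $f(c,k,a)$ be the function equal to $\omega^{a\ell_k(\gamma)}$ on cell $c$ and zero elsewhere. Those with $a\in\F_p\setminus\{0\}$ form an orthogonal basis of $E_1$. For a zone $Z$, and $a\neq0$ taken up to sign, put
\[
V(Z,a)=\operatorname{span}\{f((x,\tau),k,\pm a):(x,k)\in Z,\ \tau\text{ a type}\}.
\]

The degree matrix and the adjacency matrices of Rules 2 to 4 are diagonal in this basis. Rule 4 acts as the scalar $2m$. Convolution on $\F_p^d$ with a function of $\ell_k$ annihilates $\omega^{a\ell_{k'}}$ whenever $a\neq0$ and $k'\ne k$. Hence Rule 2 acts on $V(Z,a)$ as the scalar $p^{d-1}\theta(T_Z,\omega^a)$. For the same reason Rule 3 vanishes on $V(Z,a)$ for open $Z$, since $Z(x,x)$ is closed.

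Expand the indicator function in Rule 1 in characters of $\F_p$. With $k=k(x,x')$ and $k'=k(x',x)$, the $(c,c')$ block of the adjacency matrix becomes
\begin{equation}\label{block}
\sum_{a\in\F_p}\alpha_a\,\omega^{a\phi(x,x')+a\phi(x',x)}\,f(c,k,a)f(c',k',a)^T,
\end{equation}
where the coefficients $\alpha_a$ are determined by $N_{cc'}$. The term $a=0$ vanishes on $E_1$. If $Z=Z(x,x')$ is closed, then by (W1) the operator (\ref{block}) preserves each $V(Z,a)$ and annihilates the spaces of all other zones.

By (W2), the remaining blocks are grouped by ordered pairs of partners $(Z,Z')$. For such a pair define
\[
\chi_{ZZ'}(a,\tau)=\sum_{(x,k)\in Z}\omega^{a\phi_{ZZ'}(x)}f((x,\tau),k,a),
\]
and let $V(Z,Z',a)\subseteq V(Z,a)$ be the span of the $\chi_{ZZ'}(\pm a,\tau)$ over all types $\tau$. By (W3), these subspaces are orthogonal for distinct partners $Z'$ of $Z$. Each is preserved by the degree matrix, because degrees depend only on types. By (W1) and (W2), no position of $Z$ touches a position of $Z'$. So $N_{cc'}=0$ throughout the group, and its blocks (\ref{block}) have the same coefficients $\alpha_a$. On $E_1$ they add up to
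\[
\sum_{a\ne0}\alpha_a\Big(\sum_\tau\chi_{ZZ'}(a,\tau)\Big)\Big(\sum_\tau\chi_{Z'Z}(a,\tau)\Big)^T .
\]
This operator maps each $V(Z',Z,a)$ into $V(Z,Z',a)$, and it annihilates every vector orthogonal to all the $V(Z',Z,a)$.

It follows that $E_1$ is the orthogonal sum of the following $\LL$-invariant pieces:
\begin{itemize}
\item $V(Z,a)$ for closed $Z$, with label $Z$;
\item $V(Z,Z',a)\oplus V(Z',Z,a)$ for unordered pairs of partners, with labels $Z$ and $Z'$;
\item for open $Z$, the orthogonal complement of $\bigoplus_{Z'}V(Z,Z',a)$ in $V(Z,a)$, with label $Z$.
\end{itemize}
Discard the zero pieces. On each remaining piece $W$,
\[
\LL=K_W-p^{d-1}\sum_{Z\text{ a label of }W}\theta(T_Z,\omega^a)P_{W,Z},
\]
where $P_{W,Z}$ projects onto $W\cap V(Z,a)$, and $K_W$ is independent of all the sets $T_Z$ and $T_c$. The projections of a piece add up to its identity. By Lemmas \ref{cos} and \ref{sep}, the $T_Z$ can be chosen so that each eigenvector in $E_1$ is supported on the positions of at most two zones. These number at most $4q$. Fix this choice.

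\medskip
\noindent\textbf{Case III.} \emph{The space $E_2$.} Rule 1 does not involve $\kappa'$, so its adjacency matrix vanishes on $E_2$. Let $\xi$ be a primitive $p'$th root of unity, taken up to inversion. Let $W(c,\xi)$ be the space of functions supported on cell $c$ and of the form $F(\gamma)\xi^\kappa+F'(\gamma)\xi^{-\kappa}$ there. These spaces decompose $E_2$ orthogonally.

Rules 2 and 3 involve $\kappa,\kappa'$ only through $\kappa+\kappa'$, so they preserve $W(c,\xi)$. Rule 4 acts on it as the scalar $\theta(T_c,\xi)$. Give $W(c,\xi)$ the single label $c$, with the identity as its projection. By Lemmas \ref{cos} and \ref{sep}, the $T_c$ can be chosen so that each eigenvector in $E_2$ is supported on one cell. This choice does not affect Cases I and II.
\end{proof}

\subsection{Graphs with only small destructive sets}

When Lemma \ref{design} is applied to the matrix of Lemma \ref{matrix}, every eigenvector orthogonal to $\one$ is supported on at most $6q+4q+1\le11q$ positions. Each position carries $n/q^2$ nodes, so
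\begin{equation}\label{key}
\sigma(\G)\le 11n/q .
\end{equation}
For $q>11$ the graph is connected, by Example \ref{easy}. It remains to select the parameters.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every sufficiently large $n_0$, some connected simple graph $\G$ with $n$ nodes satisfies
\[
n_0\le n\le Cn_0\log^2n_0\qquad\text{and}\qquad\sigma(\G)\le C\sqrt n\,\log^9n .
\]
Consequently, the minimum of $\sigma$ over all graphs with at least $n_0$ nodes is $n_0^{1/2+o(1)}$.
\end{theorem}
\begin{proof}
Let $g$ be the least power of two with $g\ge10\log_2n_0$, and take a prime $p$ with $128g<p<256g$. Then $m\ge16g$ and $p=O(\log n_0)$. Take $d=9$, so that $h\ge p^8+2$ and $p'=O(p^8)$. The number of nodes per position will be
\[
u=8gp^9p'=O(\log^{18}n_0),
\]
which is less than $n_0$ when $n_0$ is large. Let $r\ge1$ be the least integer with $up^{2r}\ge n_0$, and put $Q=\F_p^r$ and $q=p^r$. Then $n=uq^2$ satisfies $n_0\le n<p^2n_0$.

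Since $r\le1+\log_2n_0\le p$, Lemma \ref{wirelem} ii) provides a wiring. For large $n_0$,
\[
2^m\ge2^{g/2-1}\ge n_0^5/2>2n^4\ge2(8gq^2)^4 ,
\]
so Lemmas \ref{matrix} and \ref{design} apply. By (\ref{key}), $\sigma(\G)\le11\sqrt{nu}=O(\sqrt n\log^9n)$. The last assertion follows from this bound and Theorem \ref{lower}.
\end{proof}

\begin{corollary}
In any graph, a module of $n$ nodes contains a destructive set of more than $\sqrt n$ nodes. For infinitely many $n$ there is a connected topology on $n$ nodes such that no module with this topology, in any graph, contains a destructive set of more than $C\sqrt n\log^9n$ nodes.
\end{corollary}
\begin{proof}
Combine Lemma \ref{module} with Theorems \ref{lower} and \ref{main}.
\end{proof}

The graphs of Theorem \ref{main} have three distinct degrees. The design also yields regular graphs, at the price of a larger exponent.

\begin{theorem}\label{regular}
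For infinitely many $n$ there is a connected regular graph on $n$ nodes in which every nonconstant eigenvector of the Laplacian, or equivalently of the adjacency matrix, has $O((n\log n)^{4/5})$ nonzero entries.
\end{theorem}
\begin{proof}
Let $q$ be large, let $g$ be the least power of two with $g\ge50\log_2q$, and take a prime $p$ with $128gq<p<256gq$. Take $d=2$. Then $m\ge16gq$ and $h=p+1\ge q$, so Lemma \ref{wirelem} i) provides a wiring. The number of nodes is $n=8gq^2p^2p'$, which is of order $g^4q^5$. Thus $2^m\ge2^{g/2-1}\ge q^{25}/2>2n^4$ for large $q$, and the numerical hypotheses of Lemmas \ref{matrix} and \ref{design} hold.

The matrix $M$ of Lemma \ref{matrix} has even diagonal and entries of modulus at most $8gq+16g\le m$. It is therefore $m$-admissible with $D=0$ and $N=M$. With this splitting, Lemma \ref{design} gives a regular graph. By (\ref{key}), $\sigma(\G)\le11n/q=O((ng)^{4/5})$, and $g=O(\log n)$.
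\end{proof}

\begin{remark}
By Theorem \ref{lower}, the graphs of Theorem \ref{main} have $\Omega(n/\log^{18}n)$ distinct Laplacian eigenvalues. The supports of their eigenspaces in $\one^\perp$ cover all pairs of nodes. Up to logarithmic factors, they do so as economically as the lines of a projective plane.
\end{remark}

\section{Conclusion}

Two, three or four nodes with identical outside neighbors always form a destructive set. For large groups this fails, and the size that can be guaranteed is the square root of the size of the group, up to a logarithmic power. In spectral terms, a connected simple graph can have all its nonconstant Laplacian eigenvectors supported on at most $n^{1/2+o(1)}$ nodes, and no smaller exponent is possible. The upper bound was proved for a sequence of orders whose consecutive ratios are $O(\log^2n)$, not for every order. It remains open whether the logarithmic factor is necessary, where between $1/2$ and $4/5$ the exponent for regular graphs lies, and what the smallest graph with $\sigma(\G)<n$ is.

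\end{document}
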